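\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\Cg}{\mathrm{Cg}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calY}{\mathcal{Y}}

\title{Near-Linear or Quadratic:\\ A Sparsification Dichotomy for Valued Constraint Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{gadget} over a valued constraint language $\Gamma$ is a function obtained by adding weighted constraints from $\Gamma$ and minimizing over auxiliary variables. Let $\Gamma$ be a finite set of nonnegative real-valued cost functions on a finite domain, or more generally a set of bounded aspect ratio. We prove that exactly one of two things happens. Either every sum of $\Gamma$-gadgets on $n$ variables has a $(1\pm\eps)$-sparsifier with $O(\eps^{-2}n\log^7(n/\eps))$ terms, whatever the arities, sizes and weights of the gadgets, or a single fixed gadget has instances that require $\Omega(n^2)$ terms at a fixed accuracy. The first case holds exactly when $\Gamma$ satisfies a fractional Mal'tsev inequality. For finite $\Gamma$, a linear program decides this.

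In the second case, the hard gadget is a form of the two-variable predicate with which Khanna, Putterman, and Sudan illustrated their theory of real-valued sparsification. That example is therefore the only obstruction. The upper bound is existential. It applies to multiway cut and $0$-extension gadgets with a fixed label set, and to coset gadgets over any fixed finite group. Up to logarithmic factors, it also contains the known near-linear bounds for binary linear codes and for symmetric or monotone submodular functions. Its core is a pigeonhole principle for Mal'tsev algebras, which takes the place of the volume arguments available for norms.
\end{abstract}

\section{Introduction}

Let $D$ be a finite set, and let $F=f_1+\dots+f_m$ be a sum of functions $f_t:D^n\to\R_{\ge0}$. A \emph{$(1\pm\eps)$-sparsifier} of $F$ is a vector $w\in\R_{\geq0}^m$ such that
\[
\sum_t w_tf_t(x)\in(1\pm\eps)F(x)\qquad\text{for all }x\in D^n.
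\]
Its size is the number of nonzero weights. We characterize the finite valued constraint languages for which size $\widetilde O(n/\eps^2)$ suffices for every sum of functions that the language can express.

\subsection{Background}

Near-linear sparsifiers exist for graph cuts~\cite{BK96}, for linear codes~\cite{KPS24a,KPS25}, and for sums of symmetric~\cite{JLLS23} or monotone~\cite{KPS24b} submodular functions. They do not exist for directed cuts, and the optimal size for general submodular functions is $\widetilde\Theta(n^2)$ at constant accuracy~\cite{KK24,BCCHZ26}. One would like to tell from the local cost functions which of these behaviors to expect.

\paragraph{Costs in $\{0,1\}$.}
Here the zero sets of the constraints carry all the information. Brakensiek and Guruswami~\cite{BG25} showed that sparsifier size is governed by their non-redundancy or, for weighted instances, their chain length. Both quantities are linear when the zero sets are preserved by a \emph{Mal'tsev operation}, meaning a map $g:D^3\to D$ with
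\[
g(u,a,a)=u=g(a,a,u)\qquad\text{for all }u,a\in D;
\]
see~\cite{BD06,BCK20,LW20}. If there is no such operation, then conjunction and existential quantification define a relation with quadratic non-redundancy~\cite{BIMMVW10}.

\paragraph{Real-Valued Costs.}
Khanna, Putterman, and Sudan~\cite{KPS26} showed that real values introduce a further obstruction: many disjoint \emph{complete blocks} of terms, each realizing every pattern of two values while the other blocks nearly vanish. Their example, taken from~\cite{BGP25}, is
\begin{equation}\label{eq:P}
P(0,0)=P(0,1)=0,\qquad P(1,0)=1,\qquad P(1,1)=2.
\end{equation}
The zero set of $P$ is a linear subspace, yet $P$ requires $\Omega(n^2)$ constraints. So the algebra of the zero sets no longer decides the question. They ask for a fuller classification of valued CSPs, and for connections to the structural theory of constraint languages.

\paragraph{Gadgets.}
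That structural theory studies a language together with everything it expresses~\cite{CCCJZ13}. Expressible functions are also natural objects to sparsify. A term $f_t$ may be the optimal cost of an entire subnetwork as a function of the labels of its terminals, as with the hypergraph splitting functions of~\cite{VBK22}. Such a term can depend on all $n$ variables and take values on many scales. The bounded-range theorems of~\cite{KPS26} then do not apply. Even in the Mal'tsev case, importance sampling with a union bound over $D^n$ gives only $O(n^2/\eps^2)$ terms. We therefore ask:
\begin{center}
\emph{Which valued languages have near-linear sparsifiers for everything they express?}
\end{center}

\subsection{Our Contributions}

A \emph{language} is a set $\Gamma$ of functions $\varphi:D^r\to\R_{\ge0}$ of any arities, where $|D|\geq2$. It has \emph{aspect ratio} at most $K\geq1$ if any two nonzero values of the same function are within a factor $K$. Every finite language has finite aspect ratio.

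\begin{definition}
A \emph{$\Gamma$-gadget} is a function of the form
\[
f(x)=\min_{z\in D^N}\ \sum_c w_c\,\varphi_c\big((x,z)|_{I_c}\big),
\]
where the sum is finite, $w_c>0$, $\varphi_c\in\Gamma$, and each $I_c$ is a tuple of variables, with repetitions allowed.
\end{definition}

We place no bound on $N$, on the number of constraints, or on the weights. In particular, gadgets can have arbitrarily large aspect ratio. The two sides of our dichotomy have the following certificates.

\begin{definition}
A function $h$ is a \emph{switch} if its variables can be split into two groups, with assignments $a_0,a_1$ to the first group and $b_0,b_1$ to the second, such that
\[
h(a_0,b_0)=h(a_0,b_1)=0\qquad\text{and}\qquad h(a_1,b_0)\ne h(a_1,b_1).
\]
\end{definition}

\begin{definition}
Let $\omega$ be a distribution over Mal'tsev operations on $D$, applied to tuples coordinatewise. A nonnegative function $f$ is \emph{$\omega$-stable} if
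\begin{equation}\label{eq:stable}
\E_{g\sim\omega}\,f(g(u,a,b))\le f(u)\qquad\text{for all $u$ and all $a,b$ with }f(a)=f(b)=0.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language on a finite domain $D$ with aspect ratio at most $K<\infty$. The following are equivalent.
\begin{enumerate}
\item For all $n$ and all $\eps\in(0,1)$, every sum of $\Gamma$-gadgets on $n$ variables has a $(1\pm\eps)$-sparsifier of size
\[
O\!\left(\frac{Kn}{\eps^2}\log^7\frac{2Kn}{\eps}\right),
\]
where the constant depends only on $|D|$.
\item For every fixed $\Gamma$-gadget $h$ and every fixed $\eps>0$, all unweighted $n$-variable instances with the single predicate $h$ have $(1\pm\eps)$-sparsifiers of size $o(n^2)$.
\item No $\Gamma$-gadget is a switch.
\item There is a distribution $\omega$ over Mal'tsev operations for which every function in $\Gamma$ is $\omega$-stable.
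\end{enumerate}
\end{theorem}

For finite $\Gamma$, item 4 is a finite system of linear inequalities in $\omega$. Item 3 says that \eqref{eq:P} is, up to the choice of tuples and values, the only obstruction. Items 1 and 2 show that no exponent strictly between $1$ and $2$ occurs.

Up to logarithmic factors, the dependence on $n$ and $\eps$ is already necessary for graph cuts~\cite{CKST19}, and the factor $K$ is necessary by Remark~\ref{rem:K}. Section~\ref{sec:apps} gives applications.

Two limits should be noted. The theorem classifies languages together with their gadgets. A predicate such as 1-in-3-SAT has near-linear sparsifiers for its own instances, being a linear equation modulo $3$, although it expresses a switch. Also, we give no efficient algorithm for finding the sparsifiers.

\subsection{Technical Overview}

\paragraph{From Complete Blocks to Collisions.}
The main work is to derive item 1 from item 4. Following~\cite{KPS26}, we peel off complete blocks until the remaining terms have small covers. We must show that few blocks get peeled.

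Suppose first that $D=\mathbb F_2$ and the terms are subadditive. Take $p$ blocks, each with $2^{\ell}$ assignments that it tells apart, where $p\ell\gg n$. Choose one assignment $x^i$ from each block. Two different choices have the same sum $x^1+\dots+x^p$. At the last index $i$ where they differ, the two assignments differ by a sum of assignments from earlier blocks. Those are nearly free for block $i$, so block $i$ cannot tell the two apart. It matters that only two assignments per block are used. An argument by dimension would use $\ell$ per block and lose a factor $\ell$.

A general Mal'tsev operation offers no such sum. The maps $u\mapsto g(u,a,b)$ need not be injective, and they can strictly decrease the cost. We handle these two problems separately.

\paragraph{Reversible Moves.}
For any sequence of assignments, we find sets of coordinates $J_i$ of total size $O(n)$ with the following property. Apply maps $g(\cdot,a,b)$ to the $i$th assignment, where $a$ and $b$ are generated by earlier assignments and agree on $J_i$. Then the result can always be undone by further such maps. Together with \eqref{eq:stable}, this forces the cost to be preserved exactly.

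\paragraph{Registers.}
In place of the sum, we accumulate the sequence in \emph{minimal sets}, in the sense of Hobby and McKenzie~\cite{HM88}. These do carry cancellative operations, and together they occupy $O(n)$ bits. One collision of these registers does not identify the two assignments. It does provide reversible moves that bring them closer in each coordinate with constant probability, and never drive them apart. After logarithmically many rounds they coincide.

\section{Preliminaries}

Implicit constants depend only on $|D|$, and logarithms are in base $2$.

\subsection{Mal'tsev Algebras}

Given $\omega$, let $A$ be the algebra on $D$ whose operations are the members of $\supp(\omega)$. Unless it is quantified, $g$ denotes one fixed member. All our algebras are quotients of subalgebras of finite powers of $A$. We write $Z\le A^n$ for a subalgebra, $\Sg(Y)$ for the subalgebra generated by $Y$, and $\pr_S$ for projection to the coordinates in $S$. Since $g(a,a,a)=a$, every singleton is a subalgebra.

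A \emph{polynomial} of an algebra is a function built from variables, its operations, and its elements as constants. A \emph{congruence} is an equivalence relation preserved by all unary polynomials. We write $u\equiv_\alpha v$ for $(u,v)\in\alpha$, and $\Cg(u,v)$ for the least congruence containing $(u,v)$. We write $\alpha\prec\beta$ if $\alpha\subsetneq\beta$ and no congruence lies strictly between them. A unary map $e$ is \emph{idempotent} if $e\circ e=e$. Every map from a finite set to itself has an idempotent power.

We use the following standard facts; see~\cite{BS81,BD06}.
\begin{enumerate}
\item[(M1)] Congruences permute: $\alpha\vee\beta=\alpha\circ\beta$. Also, $\Cg(c,d)$ is the set of pairs $(h(c),h(d))$ over unary polynomials $h$. Hence, if $\alpha\prec\beta$, $(c,d)\in\beta\setminus\alpha$ and $(u,v)\in\beta$, then some unary polynomial $h$ has $h(c)\equiv_\alpha u$ and $h(d)\equiv_\alpha v$.
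\item[(M2)] A subalgebra of $B\times B'$ that projects onto both factors has the form $\{(a,b):\phi(a)=\phi'(b)\}$, where $\phi$ and $\phi'$ are homomorphisms onto a common algebra.
\item[(M3)] Order the coordinates. A \emph{fork} of $Z\le A^n$ at $j$ is a pair $(a_j,b_j)$, where $a,b\in Z$ agree before $j$. If $\emptyset\neq Z\subsetneq R\le A^n$, then at some coordinate $R$ has a fork that $Z$ lacks. So a strict chain of nonempty subalgebras of $A^n$ has at most $|D|^2n$ members.
\end{enumerate}

Let $Z\le A^n$ be nonempty, and put $A_j=\pr_jZ$. We fix an expression for each polynomial $h$ of $Z$. It then acts coordinatewise on all of $D^n$ and preserves every subalgebra containing $Z$. Its $j$th component $h_j$ restricts to a polynomial of $A_j$. Every polynomial of $A_j$ arises in this way, by lifting its constants to $Z$.

\subsection{Basic Properties of Gadgets}

\begin{claim}\label{clm:clean}
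Suppose that $\Gamma$ has aspect ratio at most $K$ and consists of $\omega$-stable functions. Let $f$ be a $\Gamma$-gadget on $n$ variables, and let $Y\subseteq D^n$.
\begin{enumerate}
\item The function $f$ is $\omega$-stable, and its zeros form a subalgebra of $A^n$.
\item Some $\Gamma$-gadget $f'$ vanishes on $\Sg(Y)$ and satisfies $f'\le f\le f'+K\sum_{y\in Y}f(y)$.
\end{enumerate}
\end{claim}

\begin{proof}
Extend $u,a,b$ by optimal auxiliary assignments. If $f(a)=f(b)=0$, every constraint vanishes at the last two extensions. Summing \eqref{eq:stable} over the constraints shows that $f$ is stable. When $f(u)=0$ as well, stability gives $f(g(u,a,b))=0$ for every $g\in\supp(\omega)$.

For item 2, fix an optimal extension of each $y\in Y$. Obtain $f'$ by deleting every constraint that is nonzero at one of these extensions. Then $f'$ vanishes on $Y$, and hence on $\Sg(Y)$. The maximum of a deleted constraint is at most $K$ times its value at an extension where it is nonzero. Summing gives the bound.
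\end{proof}

\subsection{Shattering and Covers}

A set $V\subseteq[0,2]^m$ \emph{$\delta$-shatters} $I\subseteq[m]$ if there is $\theta\in\R^I$ with the following property. For each $I'\subseteq I$, some $v\in V$ has $v_t\ge\theta_t+\delta$ on $I'$ and $v_t\le\theta_t-\delta$ on $I\setminus I'$.

\begin{lemma}[{\cite[Lemma 3.5]{ABCH97}}]\label{lem:cover}
Let $m\geq2$, $\ell\geq1$ and $0<\delta\le1$. If $V\subseteq[0,2]^m$ does not $\delta$-shatter any set of size $\ell$, then $V$ has an $\ell_\infty$-cover of radius $4\delta$ and size $\exp(O(\ell\log^2(m/\delta)))$.
\end{lemma}

\section{Warming Up: Switches Give Lower Bounds}\label{sec:lower}

Item 1 of Theorem~\ref{thm:main} clearly implies item 2. The next claim shows that item 2 implies item 3. It is the argument of~\cite{KPS26} for the predicate \eqref{eq:P}.

\begin{claim}
If $h$ is a switch, then for some $\eps>0$ there are unweighted $n$-variable instances of $h$ whose $(1\pm\eps)$-sparsifiers have size $\Omega_h(n^2)$.
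\end{claim}

\begin{proof}
Say $h(a_1,b_0)=s<s'=h(a_1,b_1)$, and take $\eps<(s'-s)/(3s'+s)$. Make $N=\Omega_h(n)$ disjoint copies of each group of variables. Apply $h$ to all $N^2$ pairs consisting of a first-group copy and a second-group copy.

Suppose a sparsifier keeps at most $N/2$ of the terms at some first-group copy. Assign $a_1$ to that copy and $a_0$ to the other first-group copies. Now compare two assignments to the second-group copies. The first is $b_1$ everywhere. The second is $b_1$ on the copies in those retained terms, and $b_0$ elsewhere. The sparsifier gives both the same value. Their true values are $Ns'$ and at most $N(s+s')/2$, which contradicts the choice of $\eps$.
\end{proof}

To show that item 3 implies item 4, we use the usual duality between expressibility and fractional operations; see~\cite{CCCJZ13}.

\begin{claim}
If no $\omega$ makes all of $\Gamma$ stable, then some $\Gamma$-gadget is a switch.
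\end{claim}

\begin{proof}
The distributions $\omega$ form a compact simplex, so finitely many instances of \eqref{eq:stable} are already infeasible. Denote them by $(\varphi_c,u^c,a^c,b^c)$. By the minimax theorem, there are weights $w_c\ge0$ such that
\[
H(q)=\sum_c w_c\,\varphi_c(q(u^c,a^c,b^c))
\]
satisfies $H(g)>H(\pi_1)$ for every Mal'tsev operation $g$. Here $q$ ranges over all maps $D^3\to D$, and $\pi_1,\pi_2,\pi_3$ are the projections. Note that $H(\pi_2)=H(\pi_3)=0$.

View $H$ as a gadget whose variables are the $|D|^3$ entries of $q$. Let the first group consist of the entries $q(s,t,t)$, and the second of the entries $q(s,s,t)$ with $s\ne t$. Minimize over all other entries to obtain $h$. Define assignments by
\[
a_0:\ q(s,t,t)=t,\qquad a_1:\ q(s,t,t)=s,\qquad b_0:\ q(s,s,t)=s,\qquad b_1:\ q(s,s,t)=t.
\]
The projections $\pi_1,\pi_2,\pi_3$ extend $(a_1,b_0)$, $(a_0,b_0)$, $(a_0,b_1)$, respectively. The extensions of $(a_1,b_1)$ are exactly the Mal'tsev operations. Thus $h(a_0,b_0)=h(a_0,b_1)=0$ and $h(a_1,b_0)\le H(\pi_1)<h(a_1,b_1)$.
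\end{proof}

\section{Building the Sparsifier}\label{sec:upper}

It remains to derive item 1 from item 4. Fix a distribution $\omega$ for which all of $\Gamma$ is stable.

\subsection{Key Lemma Statement}

We write a sequence of $p$ assignments as $x=(x^1,\dots,x^p)\in(D^n)^p$.

\begin{lemma}[Collision Lemma]\label{lem:collision}
There is a constant $C=C(|D|)$ with the following property. Let $p\ge2$, and let $\calF\subseteq(D^n)^p$ have more than $2^{Cn\log(np)}$ members. Then there are a subfamily $\calY\subseteq\calF$ of size at most $C\log(np)$, sequences $x,\tilde x\in\calY$, and an index $i$ with $x^i\ne\tilde x^i$, such that
\[
f(x^i)=f(\tilde x^i)
\]
for every $\omega$-stable $f$ that vanishes on $\{y^k:y\in\calY,\ k<i\}$.
\end{lemma}

We prove this in Sections~\ref{sec:moves}--\ref{sec:conclude}. By item 2 of Claim~\ref{clm:clean}, its conclusion implies that \emph{every} $\Gamma$-gadget $f$ satisfies
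\begin{equation}\label{eq:robust}
|f(x^i)-f(\tilde x^i)|\le K\sum_{y\in\calY}\sum_{k<i}f(y^k).
\end{equation}

Fix a sum $F=f_1+\dots+f_m$ of gadgets. Put $M=|D|^2n$ and $L=\log m$, and assume $m\ge8KM$. A \emph{scale} is a number $\tau=2^z$, $z\in\mathbb Z$, for which the set
\[
V_\tau=\{(f_t(u)/\tau)_{t\in[m]}:\ u\in D^n,\ \tau\le F(u)<2\tau\}
\]
is nonempty. Every vector in $V_\tau$ has $\ell_1$-norm at most $2$.

\begin{claim}\label{clm:sens}
There are $O(nL)$ scales. Moreover, there are numbers $s_t\geq0$ with $\sum_ts_t\le KM$ such that $f_t(u)\le s_tF(u)$ for all $t$ and $u$.
\end{claim}

\begin{proof}
List $D^n$ in nondecreasing order of $F$. Keep each point that is not generated by the points kept before it. By (M3), the set $B$ of kept points has size at most $M$. Every $u$ is generated by $B_u=\{b\in B:F(b)\le F(u)\}$, so Claim~\ref{clm:clean} gives $f_t(u)\le K\sum_{b\in B_u}f_t(b)$. We can therefore take
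\[
s_t=K\sum_{b\in B,\ F(b)>0}\frac{f_t(b)}{F(b)}.
\]
Summing over $t$ also shows that $F(b)\le F(u)\le KM\,F(b)$ for the most expensive $b\in B_u$. This bounds the number of scales.
\end{proof}

\subsection{Bounding the Number of Complete Blocks}

\begin{lemma}\label{lem:blocks}
Let $I_1,\dots,I_P\subseteq[m]$ be disjoint sets of size $\ell\ge48$, where each $I_i$ is $\delta$-shattered by some $V_{\tau_i}$. Then $P\ell^2\delta=O(KnL^2)$.
\end{lemma}

\begin{proof}
Assume $P\geq1$, and order the blocks so that $\tau_1\le\dots\le\tau_P$. Shattering gives $2^\ell\le|D|^n$. It also gives $\ell\delta\le1$, since the all-high vector has $\ell$ entries of size at least $2\delta$. Set $p=\lceil C_1nL/\ell\rceil$ for a large constant $C_1$, so that $2\le p=O(nL/\ell)$. If $P<p$ we are done, so assume $P\geq p$.

By the Gilbert--Varshamov bound, there is a binary code of length $\ell$, distance at least $\ell/4$, and size $q\ge2^{\ell/6}$. Realize its words as high/low patterns on $I_i$. This gives a set $W_i$ of $q$ assignments of scale $\tau_i$ with
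\begin{equation}\label{eq:far}
\sum_{t\in I_i}|f_t(u)-f_t(v)|\ge\ell\delta\tau_i/2\qquad\text{for distinct }u,v\in W_i.
\end{equation}

As in~\cite{KPS26}, we reduce the off-block cost by subsampling blocks. For $k<i$, let
\[
c_{ki}=\E_{u\in W_k}\sum_{t\in I_i}f_t(u)/\tau_i.
\]
The blocks are disjoint and $\tau_k\le\tau_i$, so $\sum_{i>k}c_{ki}\le2$ for each $k$. For a random set of $p$ blocks, the sum of $c_{ki}$ over chosen pairs has expectation at most $2p^2/P$. Fix a set achieving this, and renumber it $1,\dots,p$ in the same order.

For $x\in W_1\times\dots\times W_p$, call $i$ \emph{expensive} if
\[
\sum_{k<i}\sum_{t\in I_i}f_t(x^k)>8p\tau_i/P.
\]
By Markov's inequality, at least half of the sequences have at most $p/2$ expensive indices. Group those sequences by their set of expensive indices and their entries at those indices. Some group $\calF$ has size at least
\[
\frac{q^p/2}{2^pq^{p/2}}\ge2^{p\ell/24}.
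\]

Since $\log(np)\le2L$, Lemma~\ref{lem:collision} applies to $\calF$ when $C_1$ is large. It returns an index $i$ at which two members of $\calF$ differ. So $i$ is expensive for no member of $\calF$. Summing \eqref{eq:robust} over $t\in I_i$ and using \eqref{eq:far} gives
\[
\ell\delta/2\le K\cdot2CL\cdot8p/P.
\]
Substituting $p=O(nL/\ell)$ proves the lemma.
\end{proof}

\subsection{Removing a Constant Fraction of the Terms}

\begin{lemma}\label{lem:halve}
The sum $F$ has a $(1\pm\eta)$-sparsifier of size at most $3m/4$, where $\eta=O(\sqrt{KnL^7/m})$.
\end{lemma}

\begin{proof}
Let $\delta_0=8KM/m$. Consider the $O(L)$ values $\delta=\delta_0,\delta_0/2,\dots$, ending with the first one below $m^{-2}$. Put
\[
\ell_\delta=\left\lceil \frac{C_2KnL^3}{\delta m}\right\rceil
\]
for a large constant $C_2$, so that $\ell_\delta\ge48$. For each $\delta$, peel off a maximal disjoint family of $\ell_\delta$-sets that are $\delta$-shattered at some scale. By Lemma~\ref{lem:blocks}, this peels $O(m/(C_2L))$ terms for each $\delta$, and at most $m/4$ in total. Also peel off the at most $m/4$ terms with $s_t>4KM/m$.

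Let $T$ be the set of remaining terms, so $|T|\ge m/2$. Restrict each $V_\tau$ to $T$. All entries are now at most $\delta_0$. By Lemma~\ref{lem:cover}, each restricted $V_\tau$ has a cover of radius $4\delta$ and size $\exp(O(KnL^5/(\delta m)))$.

For $v\in V_\tau$, obtain $v^\delta$ from a nearest cover point by zeroing all entries that are at most $8\delta$. Then $\|v-v^\delta\|_\infty\le12\delta$. Every nonzero entry of $v^\delta$ comes from an entry of $v$ above $4\delta$, so there are at most $1/(2\delta)$ of them. Set $v^{2\delta_0}=0$. The increments $v^\delta-v^{2\delta}$ have squared Euclidean norm $O(\delta)$. For each $\delta$ and $\tau$, there are $\exp(O(KnL^5/(\delta m)))$ different increments.

Choose uniform signs $\xi\in\{\pm1\}^T$. We have $Kn/(\delta m)=\Omega(1)$, and there are only $O(nL^2)$ pairs $(\delta,\tau)$. By Hoeffding's inequality and a union bound, some $\xi$ has inner product $O(\sqrt{KnL^5/m})$ in absolute value with every increment. Summing the increments gives
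\[
|\langle\xi,v\rangle|\le O\big(L\sqrt{KnL^5/m}\big)+12/m
\]
for all $\tau$ and all $v\in V_\tau$. After negating $\xi$ if necessary, at least half of its entries are $-1$. Give weight $1+\xi_t$ to each $t\in T$, and weight $1$ to the peeled terms. Assignments with $F(u)=0$ are preserved trivially.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Section~\ref{sec:lower}, it remains to prove item 1 from item 4. A reweighted sum of gadgets is again a sum of gadgets. Apply Lemma~\ref{lem:halve} repeatedly while the number of terms exceeds
\[
m^*=C_3\,Kn\,\eps^{-2}\log^7(2Kn/\eps).
\]
The number of terms falls geometrically, so the errors sum to $O(\sqrt{Kn\log^7(m^*)/m^*})$. This is at most $\eps/2$ when $C_3$ is large. The composition is then a $(1\pm\eps)$-sparsifier.
\end{proof}

\section{Finding Reversible Moves}\label{sec:moves}

We now begin the proof of Lemma~\ref{lem:collision}. Let $Z\le A^n$ be nonempty and put $A_j=\pr_jZ$. Let $\kappa_j$ be the congruence of $Z$ given by agreement at coordinate $j$.

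\begin{definition}
A \emph{cluster} of $Z$ is a nonempty set of the form $\{j:\kappa_j\subseteq\nu\}$, where $\nu$ is a congruence of $Z$. A point $u\in D^n$ \emph{leaves} a cluster $S$ if $u|_S\notin\pr_SZ$. A set $J\subseteq[n]$ \emph{guards $u$ over $Z$} if it contains every $j$ with $u_j\notin A_j$ and meets every cluster that $u$ leaves.
\end{definition}

\begin{remark}\label{rem:mono}
A cluster containing $j$ is specified by a congruence $\nu$ of $A_j$. It consists of the $k$ for which $a_k=b_k$ implies $a_j\equiv_\nu b_j$ for all $a,b\in Z$. So the clusters depend only on the projections of $Z$ to sets of at most two coordinates, which we call its \emph{pair projections}. Consequently, if $Z^+\supseteq Z$ has the same pair projections, then every guard for $u$ over $Z$ is a guard over $Z^+$.
\end{remark}

\subsection{Guarded Moves Preserve Costs}

A \emph{$(Z,J)$-move} is a map $u\mapsto g(u,a,b)$ with $g\in\supp(\omega)$, $a,b\in Z$, and $a|_J=b|_J$.

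\begin{lemma}\label{lem:reversible}
Suppose $J$ guards $u^0$ over $Z$. Then every $\omega$-stable $f$ that vanishes on $Z$ is constant on the points reachable from $u^0$ by $(Z,J)$-moves.
\end{lemma}

\begin{proof}
Let $R=\Sg(Z\cup\{u^0\})$. Moves preserve $R$. We have $\pr_jR=A_j$ for $j\notin J$, and $\pr_SR=\pr_SZ$ for every cluster $S$ disjoint from $J$.

It suffices to show that reachability is symmetric on $R$. Indeed, by \eqref{eq:stable}, the minimizers of $f$ among the points reachable from $u^0$ are closed under moves. By symmetry, they then include all of those points. (A similar use of recurrent states appears in~\cite{KTZ15}.)

We descend a chain of congruences of $R$, from agreement on $J$ to equality. The coordinates outside $J$ are added one at a time, and each is refined along a maximal chain of congruences of $A_j$. A step of this chain has the form
\[
\gamma=\{(u,v):u|_E=v|_E,\ u_j\equiv_\beta v_j\}\ \supseteq\ \gamma'=\{(u,v):u|_E=v|_E,\ u_j\equiv_\alpha v_j\},
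\]
where $J\subseteq E$, $j\notin E$, and $\alpha\prec\beta$. We prove by induction along the chain that, for each $u\in R$ and each composition of moves $\mu$, some composition of moves $\mu'$ satisfies $\mu'\mu(u)\equiv_\gamma u$. This is trivial at the start, since moves fix the coordinates in $J$. Assume it for $\gamma$, and fix such $u,\mu,\mu'$.

We use a form of the centralizer from commutator theory~\cite{FM87}. Let $\nu$ be the set of pairs $(a,b)\in A_j^2$ such that
\begin{equation}\label{eq:central}
t(a,c)\equiv_\alpha t(a,d)\iff t(b,c)\equiv_\alpha t(b,d)
\end{equation}
for all binary polynomials $t$ of $A_j$ and all $(c,d)\in\beta$. This is an equivalence relation preserved by unary polynomials, so it is a congruence. Let $S\ni j$ be the cluster that it specifies.

\emph{Case 1: $S$ meets $J$.} Every move $g(\cdot,a,b)$ then has $(a_j,b_j)\in\nu$. Apply \eqref{eq:central} to $t(y,c)=g(c,a_j,y)$, for which $t(a_j,c)=c$. It follows that a move never merges two $\gamma'$-classes that lie in one $\gamma$-class. Hence $\mu'\mu$ permutes the $\gamma'$-classes inside the $\gamma$-class of $u$. Some positive power of $\mu'\mu$ returns $u$ to its own $\gamma'$-class, as required.

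\emph{Case 2: $S$ misses $J$.} Let $v=\mu'\mu(u)$. We may assume $v_j\not\equiv_\alpha u_j$. Regard $\alpha$ and $\beta$ as congruences of $Z$ through coordinate $j$. Since $\pr_SR=\pr_SZ$, the pair $(v,u)$ shows that
\[
\beta\cap\bigcap_{k\in E\cap S}\kappa_k\not\subseteq\alpha.
\]

We claim that this remains true as the coordinates of $E\setminus S$ are added one at a time. Suppose instead that $\zeta\subseteq\beta$ is a congruence with $\zeta\not\subseteq\alpha$ and $\zeta\cap\kappa_k\subseteq\alpha$. We show that $k\in S$. Let $a,b\in Z$ agree at $k$, and lift the data in \eqref{eq:central} to $Z$. Since $\beta=\zeta\circ\alpha$, we can change $d$ within its $\alpha$-class so that $c\equiv_\zeta d$. Assume $t(a,c)\equiv_\alpha t(a,d)$, and put
\[
w=g\big(t(b,c),\,t(a,c),\,t(a,d)\big).
\]
The Mal'tsev identities give
\[
w\equiv_\alpha t(b,c),\qquad w\equiv_{\kappa_k}t(a,d)\equiv_{\kappa_k}t(b,d),\qquad w\equiv_\zeta t(b,c)\equiv_\zeta t(b,d).
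\]
So $t(b,c)\equiv_\alpha t(b,d)$. The converse is symmetric. Thus $k\in S$, which proves the claim.

Now $\zeta=\beta\cap\bigcap_{k\in E}\kappa_k$ is not contained in $\alpha$, so $\zeta\circ\alpha=\beta$. Choose $a,a'\in Z$ with $a_j=v_j$ and $a'_j=u_j$. There is $b\in Z$ with $a\equiv_\zeta b\equiv_\alpha a'$. Then $g(\cdot,a,b)$ is a move that fixes the coordinates in $E$ and sends $v_j$ to $b_j\equiv_\alpha u_j$. It therefore takes $v$ into the $\gamma'$-class of $u$.
\end{proof}

\subsection{Bounding the Size of the Guards}

For a sequence $x\in(D^n)^p$ and $2\le i\le p+1$, write $Z_i(x)=\Sg(\{x^1,\dots,x^{i-1}\})$.

\begin{claim}\label{clm:guards}
For every sequence $x$, there are sets $J_2,\dots,J_p$ with $\sum_i|J_i|=O(n)$ such that $J_i$ guards $x^i$ over $Z_i(x)$.
\end{claim}

\begin{proof}
Write $Z_i=Z_i(x)$. Each $\pr_jZ_i$ grows at most $|D|$ times. So it suffices to show that there are $O(n)$ pairs $(i,S)$ for which $x^i$ leaves the cluster $S$ of $Z_i$.

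An \emph{item} is a triple $(j,B,\nu)$, where $B\le A$ and $\nu$ is a congruence of $B$. There are $O(n)$ items. An item is \emph{alive} at time $i$ if $B=\pr_jZ_i$; these times form an interval. Order the items by birth time, breaking ties once and for all. Two living items are \emph{mates} at time $i$ if they induce the same congruence on $Z_i$. A class of mates contains at most one item for each coordinate, and the coordinate sets of these classes are the clusters.

For a living item at coordinate $j$, let $\Phi_i$ be the set of pairs $(a_j,b_j)$ such that $a,b\in Z_i$ agree on the coordinates of its older mates. Suppose the item is alive at times $i$ and $i+1$. Each of its older mates at time $i+1$ was alive at time $i$, and was a mate then. Hence $\Phi_i\subseteq\Phi_{i+1}$.

If $x^i$ leaves $S$, then $\pr_SZ_i\subsetneq\pr_SZ_{i+1}$. Take a class of mates with coordinate set $S$, and apply (M3) in order of age. Some item of this class either dies or has $\Phi_i\subsetneq\Phi_{i+1}$. This happens at most $|D|^2+1$ times to each item.
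\end{proof}

\begin{claim}\label{clm:history}
As $x$ ranges over $(D^n)^p$, the list of all pair projections of $Z_2(x),\dots,Z_{p+1}(x)$ takes at most $2^{O(n\log(np))}$ values.
\end{claim}

\begin{proof}
Consider the $N=O(n)$ triples $(j,B,\phi)$, where $B\le A$ and $\phi$ is a homomorphism from $B$ onto an algebra $Q$ with universe contained in $[|D|]$. Associate with each triple a string of length $p$. Its $i$th symbol is $(Q,\phi(x^i_j))$ if $x^i_j\in B$, and $\bot$ otherwise.

Record the position of the first $\bot$ in each string, the lexicographic order of the strings, and the lengths of the longest common prefixes of consecutive strings. There are at most $N!\,(p+1)^{2N}$ records. A record determines the length of the longest common prefix of any two strings. So for any $j,j'$ and $i$, it determines which subalgebras $\{(a,b)\in B\times B':\phi(a)=\phi'(b)\}$ contain $(x^k_j,x^k_{j'})$ for all $k<i$. By (M2), the projection of $Z_i(x)$ to $(j,j')$ is the intersection of those subalgebras.
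\end{proof}

\section{Building Registers}\label{sec:registers}

\subsection{Minimal Sets}

The results in this subsection belong to tame congruence theory~\cite{HM88}. We include short proofs for Mal'tsev algebras.

A \emph{minimal set} of an algebra $B$ is an inclusion-minimal member of
\[
\{e(B):\ e\text{ is an idempotent unary polynomial},\ |e(B)|\ge2\}.
\]
Let $U=e(B)$ be a minimal set. Taking an idempotent power of $h\circ e$ shows the following.
\begin{enumerate}
\item[(M4)] A unary polynomial $h$ with $h(U)\subseteq U$ either permutes $U$ or has a power that is constant on $U$.
\end{enumerate}
Two minimal sets are \emph{isomorphic} if there are mutually inverse bijections between them given by polynomials.

\begin{claim}\label{clm:exists}
Let $\alpha\prec\beta$ be congruences of $B$, and let $(u,v)\in\beta\setminus\alpha$. Let $e_0$ be an idempotent polynomial that fixes $u$ and $v$ modulo $\alpha$. Then there is an idempotent polynomial $e$ that fixes $u$ and $v$ modulo $\alpha$ and whose image is a minimal set contained in $e_0(B)$.
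\end{claim}

\begin{proof}
Call a unary polynomial \emph{good} if it fixes $u$ and $v$ modulo $\alpha$ and its image lies in $e_0(B)$. Choose a good $e$ whose image $U$ has the least size. Passing to a power, we may assume that $e$ is idempotent. Clearly $|U|\geq2$.

Let $e'$ be an idempotent polynomial with image $U'\subsetneq U$. If $e'(u)\not\equiv_\alpha e'(v)$, then (M1) gives a polynomial $h$ for which $e\circ h\circ e'$ is good, with smaller image. Hence $e'(u)\equiv_\alpha e'(v)$. It follows that
\[
h'(y)=e\big(g(y,e'(y),e'(u))\big)
\]
is good, and so is $h'\circ e$. By the choice of $e$, the map $h'$ permutes $U$. But $h'$ is constant on $U'$. So $|U'|=1$.
\end{proof}

\begin{claim}\label{clm:quasi}
For every minimal set $U=e(B)$, there is a binary polynomial $\oplus$ that maps $U^2$ to $U$ and permutes $U$ in each argument.
\end{claim}

\begin{proof}
Fix an element $0\in U$, and first try $s\oplus t=e(g(s,0,t))$. It has $0$ as a two-sided identity. Suppose that $s\mapsto s\oplus b$ does not permute $U$ for some $b\in U$; the case of the other argument is symmetric.

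Let $\psi(\cdot,t)$ be a power of $s\mapsto s\oplus t$, with one exponent that makes it idempotent for every $t\in U$. By (M4), each $\psi(\cdot,t)$ is the identity or is constant on $U$. It is the identity for $t=0$ and constant for $t=b$. The polynomial
\[
h(t)=e\big(g(\psi(b,t),\psi(0,t),0)\big)
\]
takes the value $b$ in the first case and $0$ in the second. It swaps $0$ and $b$, so by (M4) it permutes $U$. Thus $U=\{0,b\}$. On this set, $\oplus$ is disjunction and $h$ is negation. So exclusive-or is a polynomial, and we use it instead.
\end{proof}

The inverse of a permutation is one of its powers. Hence, on $U$, either argument of $s\oplus t=c$ is a polynomial function of $c$ and the other argument. We write $s=c\ominus t$.

\subsection{Register Banks}

Again let $Z\le A^n$ be nonempty. For $U\subseteq Z$, write $U_j=\pr_jU$. A \emph{bank} for $Z$ is a list $U^1,\dots,U^s$ containing one minimal set of $Z$ from each isomorphism class.

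\begin{claim}\label{clm:bank}
For each $j$, the sets $U^t_j$ with more than one element are minimal sets of $A_j$. Each isomorphism class of minimal sets of $A_j$ is represented by exactly one index $t$.
\end{claim}

\begin{proof}
Let $U=e(Z)$ be a minimal set, so $U_j=e_j(A_j)$. Take an idempotent polynomial of $A_j$ with image inside $U_j$, lift it to $Z$, and compose with $e$. By (M4), the original map permutes $U_j$ or is constant on it. So $U_j$ is a singleton or a minimal set.

Next let $V$ be a minimal set of $A_j$. Lifting and taking a power gives an idempotent polynomial $e_0$ of $Z$ with $\pr_je_0(Z)=V$. Pick $u,v\in e_0(Z)$ with $u_j\ne v_j$. Pull back a pair $\alpha\prec\beta=\Cg(u_j,v_j)$ to $Z$. Claim~\ref{clm:exists} gives a minimal set $U\subseteq e_0(Z)$ with $|U_j|\ge2$, and then $U_j=V$. Isomorphisms pass to projections, so the class of $V$ is represented in the bank.

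Finally, suppose $U$ and $U'$ are minimal sets of $Z$ whose $j$th projections are isomorphic and are not singletons. Lift the two inverse maps, and compose with the idempotents to get polynomials $U\to U'$ and $U'\to U$. Both composites are the identity at coordinate $j$. By (M4) both are permutations, so $U$ and $U'$ are isomorphic.
\end{proof}

A \emph{state} is a tuple $\sigma=(\sigma^1,\dots,\sigma^s)$ of points $\sigma^t\in\prod_jU^t_j$. These points need not lie in $Z$. The part $\sigma_j$ of a state at coordinate $j$ lies in $\Sigma_j=\prod_tU^t_j$. By Claim~\ref{clm:bank},
\[
|\Sigma_j|\le|D|^{2^{|D|}}=O(1).
\]
We apply $\oplus$ and $\ominus$ to states one entry at a time. They act coordinatewise. On each $\Sigma_j$, the operation $\oplus$ is surjective, and hence bijective, in each argument.

The algebra $Z$ will grow along the sequence. The next lemma carries a state from one bank to the next.

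\begin{lemma}\label{lem:transfer}
Let $\emptyset\ne Z\le Z'\le A^n$, each with a bank, and let $G=\{j:\pr_jZ\ne\pr_jZ'\}$. There is a map $\Theta$, given by polynomials of $Z'$, from $s$-tuples of points in $\prod_j\pr_jZ'$ to states of $Z'$, such that $\Theta_j$ is injective on $\Sigma_j$ for every $j\notin G$.
\end{lemma}

\begin{proof}
We define the output entry for each member $V$ of the new bank. If $V_j$ is a singleton for all $j\notin G$, output a constant in $V$.

Otherwise, pick $j\notin G$ with $|V_j|\ge2$. Let $U=e(Z)$ be the member of the old bank with $U_j$ isomorphic to $V_j$. Call $U$ the \emph{source} of $V$. Lift the isomorphism $U_j\to V_j$ to a polynomial $\phi$ of $Z'$ with image in $V$. Lift its inverse and compose with $e$ to get a polynomial $\psi$. The output entry is $\phi$ applied to the input entry belonging to $U$.

By (M4), $\phi\circ\psi$ permutes $V$. Consider any $k\notin G$ with $|V_k|\ge2$. Then $\psi_k$ maps $V_k$ into $U_k$, and $\phi_k\circ\psi_k$ permutes $V_k$. So $|U_k|\geq2$, and no power of $\psi_k\circ\phi_k$ is constant on $U_k$. By (M4), $\phi_k$ is an isomorphism from $U_k$ to $V_k$.

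Now fix $k\notin G$ and a member $U$ of the old bank with $|U_k|\ge2$. Some member $V$ of the new bank has $V_k$ isomorphic to $U_k$. By the previous paragraph and the uniqueness in Claim~\ref{clm:bank}, the source of $V$ is $U$. Thus the $k$th coordinate of the entry for $U$ can be recovered from the output.
\end{proof}

\subsection{Random Writing and Reading}

\begin{claim}\label{clm:spread}
Every finite algebra with a Mal'tsev operation has a probability distribution with the following property. For every congruence with $q$ classes, each class has probability at least $1/q!$.
\end{claim}

\begin{proof}
Fix a maximal chain of congruences $\gamma_0\succ\gamma_1\succ\cdots$ from the full relation down to equality. Sample an element by repeatedly choosing a uniform $\gamma_k$-class inside the current $\gamma_{k-1}$-class.

We induct on $q$, the case $q=1$ being trivial. Let $\alpha$ have $q\geq2$ classes. Let $k$ be least with $\gamma_k\subseteq\alpha$, and put $\beta=\alpha\vee\gamma_{k-1}$. Then $\alpha\cap\gamma_{k-1}=\gamma_k$, and $\beta$ has fewer than $q$ classes. By permutability, a $\gamma_{k-1}$-class meets every $\alpha$-class inside its $\beta$-class, each in exactly one $\gamma_k$-class. So, given the $\beta$-class of the sample, its $\alpha$-class is uniform among at most $q$ choices.
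\end{proof}

Fix $Z$ and a bank. The unary polynomials of $Z$ form a finite algebra under pointwise operations. For each $t$, sample one by Claim~\ref{clm:spread}, and compose it with the idempotent onto $U^t$ to get $\rho^t$. Put $\rho=(\rho^1,\dots,\rho^s)$.

Independently, use Claim~\ref{clm:spread} to sample $\lambda$ from the algebra of polynomial maps $U^1\times\dots\times U^s\to Z$.

In both algebras, taking the $j$th component is a homomorphism with $O(1)$ possible values. So every possible component $\rho^t_j$ or $\lambda_j$ occurs with probability $\Omega(1)$. For $c\in\Sigma_j$ and $b\in A_j$, define the unary polynomial
\begin{equation}\label{eq:Psi}
\Psi_{c,b}(w)=g\big(w,\ \lambda_j(c\ominus\rho_j(w)),\ b\big)
\end{equation}
of $A_j$. Like every polynomial, it satisfies $\Cg(\Psi_{c,b}(u),\Psi_{c,b}(v))\subseteq\Cg(u,v)$.

\begin{lemma}\label{lem:contract}
Fix $j$ and distinct $u,v\in A_j$. With probability $\Omega(1)$ over $\rho$, the following holds for each $c\in\Sigma_j$: with probability $\Omega(1)$ over $\lambda$,
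\[
\Cg(\Psi_{c,b}(u),\Psi_{c,b}(v))\subsetneq\Cg(u,v)\qquad\text{for all }b\in A_j.
\]
\end{lemma}

\begin{proof}
Choose $\alpha\prec\beta=\Cg(u,v)$. Lift these data to $Z$, and apply Claim~\ref{clm:exists} with $e_0$ the identity. Composing with an isomorphism onto a member $U^t$ of the bank gives a polynomial $h:Z\to U^t$ with $h_j(u)\not\equiv_\alpha h_j(v)$. With probability $\Omega(1)$ we have $\rho^t_j=h_j$.

Assume this, and let $u^*$ and $v^*$ be the $t$th entries of $c\ominus\rho_j(u)$ and $c\ominus\rho_j(v)$. They are $\beta$-related. They are not $\alpha$-related, because a single polynomial recovers $h_j(u)$ and $h_j(v)$ from them. By (M1), some polynomial $h'$ of $A_j$ has $h'(u^*)\equiv_\alpha u$ and $h'(v^*)\equiv_\alpha v$.

With probability $\Omega(1)$, the map $\lambda_j$ is $h'$ applied to the $t$th entry. In that case
\[
\Psi_{c,b}(u)\equiv_\alpha g(u,u,b)=b=g(v,v,b)\equiv_\alpha\Psi_{c,b}(v).\qedhere
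\]
\end{proof}

\section{Concluding the Collision Lemma}\label{sec:conclude}

\begin{proof}[Proof of Lemma~\ref{lem:collision}]
We refine a partition of $\calF$ in rounds, and apply the pigeonhole principle at the end.

\medskip\noindent\textbf{The initial partition.}
For each $x\in\calF$, choose guards $J_2,\dots,J_p$ by Claim~\ref{clm:guards}. Partition $\calF$ according to
\begin{itemize}
\item the point $x^1$;
\item the sets $J_i$ and the restrictions $x^i|_{J_i}$;
\item the pair projections of all the algebras $Z_i(x)$.
\end{itemize}
By Claims~\ref{clm:guards} and~\ref{clm:history}, there are $2^{O(n\log(np))}$ parts.

We treat each initial part separately. Choose one of its members $y$ as its \emph{base}, and put $Z_i=Z_i(y)$. Fix a bank for each $Z_i$. Let $\Theta_i$ be the map given by Lemma~\ref{lem:transfer} for $Z_i\le Z_{i+1}$. Every coordinate whose projection grows at this step belongs to $J_i$.

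For each member $x$ and each $2\le i\le p$, we maintain a point $u^i(x)$, initially $x^i$. It will always lie in $\prod_j\pr_jZ_{i+1}$ and agree with $x^i$ on $J_i$.

\medskip\noindent\textbf{One round.}
For each $i$, draw fresh independent maps $\rho_i$ and $\lambda_i$ for $Z_i$, as in Section~\ref{sec:registers}. Then do the following.
\begin{enumerate}
\item For each $x$, start from the unique state $\sigma_2(x)$ of the singleton $Z_2$. For $i=2,\dots,p$, compute
\[
\sigma_i^+(x)=\sigma_i(x)\oplus\rho_i(u^i(x)),\qquad\sigma_{i+1}(x)=\Theta_i(\sigma_i^+(x)).
\]
\item Refine the partition according to $\sigma_{p+1}(x)$ and all the restrictions $\sigma_i(x)|_{J_i}$. Each part splits into $2^{O(n)}$ parts. Choose a \emph{reference} member in each new part.
\item For each $x$, with $y$ the reference of its new part, update
\begin{equation}\label{eq:update}
u^i(x)\leftarrow g\big(u^i(x),\ \lambda_i(\sigma_i(x)),\ \lambda_i(\sigma_i(y))\big)\qquad(2\le i\le p).
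\end{equation}
\end{enumerate}
The last two arguments in \eqref{eq:update} lie in $\prod_j\pr_jZ_i$ and agree on $J_i$. So the stated properties of $u^i(x)$ are maintained.

At a coordinate $j\notin J_i$, the update \eqref{eq:update} applies the map $\Psi_{c,b}$ of \eqref{eq:Psi}, with
\begin{equation}\label{eq:cb}
c=\sigma_i^+(x)_j\qquad\text{and}\qquad b=\lambda_i(\sigma_i(y))_j.
\end{equation}
The value $c$ does not depend on the current round's $\lambda_i$.

\medskip\noindent\textbf{Synchronization.}
Run $r$ rounds. Call $x$ \emph{synchronized} if, for every $i$ and every $j\notin J_i$, the composition of its $r$ maps $\Psi_{c,b}$ is constant on $\pr_jZ_i$.

Fix $x,i,j$ and two elements of $\pr_jZ_i$, and follow their images under these maps. The congruence they generate never grows. By Lemma~\ref{lem:contract}, as long as the images differ, it strictly shrinks in each round with conditional probability $\Omega(1)$. It can shrink at most $|D|$ times. So for $r=O(\log(np))$, a union bound shows that each $x$ is synchronized with probability at least $1/2$. Fix the random choices so that at least half of $\calF$ is synchronized.

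The final partition has $2^{O(n\log(np))}$ parts. If $C$ is large, one part contains two distinct synchronized sequences $x$ and $\tilde x$. They have the same base and the same reference in every round. Let $\calY$ consist of $x$, $\tilde x$, the base, and these $r$ references. Let $i$ be the \emph{last} index with $x^i\ne\tilde x^i$. Then $i\geq2$.

\medskip\noindent\textbf{The two points meet.}
Suppose that a round begins with $u^k(x)=u^k(\tilde x)$ for all $k>i$, as the first round does. The two sequences have the same state $\sigma_{p+1}$, and we work backwards from it.

If their states $\sigma_{k+1}$ agree, then by Lemma~\ref{lem:transfer} their values $\sigma_k^+$ agree outside $J_k$. For $k>i$, cancelling $\rho_k(u^k)$ shows that their states $\sigma_k$ agree outside $J_k$. They also agree on $J_k$, by step 2. Hence the states $\sigma_k$ agree for all $k>i$, and the values $\sigma_i^+$ agree outside $J_i$.

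It follows that the points $u^k$ with $k>i$ still agree after the round. By \eqref{eq:cb}, it also follows that $u^i(x)$ and $u^i(\tilde x)$ are acted on by the same map $\Psi_{c,b}$ at each $j\notin J_i$. This holds in every round. By synchronization, the final points $u^i(x)$ and $u^i(\tilde x)$ agree outside $J_i$. They agree on $J_i$ by the initial partition. So they are equal.

\medskip\noindent\textbf{The costs agree.}
Let $Z^+=\Sg(\{y^k:y\in\calY,\ k<i\})$. All members of $\calY$ lie in one initial part. So $Z^+$ has the same pair projections as its subalgebras $Z_i(x)$ and $Z_i(\tilde x)$. By Remark~\ref{rem:mono}, $J_i$ guards both $x^i$ and $\tilde x^i$ over $Z^+$.

By induction over the rounds, $u^k(y)$ and the entries of $\sigma_{k+1}(y)$ are generated by the first $k$ points of $y$, of its base, and of its references so far. A reference of $x$ has the same base and the same earlier references as $x$. Therefore every update of $u^i(x)$ or $u^i(\tilde x)$ is a $(Z^+,J_i)$-move.

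An $\omega$-stable $f$ that vanishes on the generators of $Z^+$ vanishes on all of $Z^+$. Lemma~\ref{lem:reversible} now gives
\[
f(x^i)=f(u^i(x))=f(u^i(\tilde x))=f(\tilde x^i).\qedhere
\]
\end{proof}

\section{Applications}\label{sec:apps}

Call a language \emph{near-linear} if it satisfies item 1 of Theorem~\ref{thm:main}. The domain is fixed and finite throughout.

\subsection{Minimum Violation Gadgets}

Over a $\{0,1\}$-valued language, a gadget is the least weight of violated constraints, given the values of the terminals.

\begin{corollary}\label{cor:zo}
A $\{0,1\}$-valued language is near-linear if and only if one Mal'tsev operation preserves all of its zero sets.
\end{corollary}

\begin{proof}
Suppose $g$ preserves the zero sets. Then \eqref{eq:stable} holds for the point mass at $g$: both sides vanish if $u$ is a zero, and otherwise the right side is $1$. Conversely, every operation in $\supp(\omega)$ preserves the zero sets.
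\end{proof}

\begin{corollary}
Suppose $f_1,\dots,f_m:\mathbb F_2^n\to\R_{\ge0}$ satisfy $f_t(0)=0$ and $f_t(u+v)\le f_t(u)+f_t(v)$. Then their sum has a $(1\pm\eps)$-sparsifier of size $O(\eps^{-2}n\log^7(2n/\eps))$.
\end{corollary}

\begin{proof}
Such a function satisfies $f(x)=\min\{\sum_vf(v)z_v:\sum_vz_vv=x\}$, with one bit $z_v$ for each $v\in\mathbb F_2^n$. Split the linear equations into equations $a+b+c=0$ using auxiliary bits, and give these weight greater than $\max f$. The cost $z_v$ is the violation of $z_v+z_v+z_v=0$. So $f$ is a gadget over $\mathbf 1[a+b+c\ne0]$, whose zero set is preserved by $g(u,a,b)=u+a+b$.
\end{proof}

The hypothesis holds for the coordinates of a binary linear code. It also holds for symmetric submodular functions and for monotone submodular functions that vanish on the empty set, since both satisfy $f(S\triangle T)\le f(S)+f(T)$. This recovers the corresponding existence results of~\cite{KPS24a,JLLS23,KPS24b}, with more logarithmic factors.

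\subsection{Gadgets with General Costs}

\begin{corollary}
The following languages are near-linear, provided their aspect ratio is bounded.
\begin{enumerate}
\item Any language in which the zeros of each function are exactly the constant tuples.
\item Any language on a finite group $G$ in which each function $\varphi:G^r\to\R_{\geq0}$ is constant on the cosets $Hu$ of some subgroup $H\le G^r$ and vanishes on at most one of them. The subgroup may depend on $\varphi$.
\end{enumerate}
\end{corollary}

\begin{proof}
For item 1, let $g(u,a,b)$ be $u$ if $a=b$, and $b$ otherwise. For constant tuples $a$ and $b$, the tuple $g(u,a,b)$ is either $u$ or a zero. For item 2, let $g(u,a,b)=ba^{-1}u$. If $a$ and $b$ are zeros, then $ba^{-1}\in H$.
\end{proof}

Item 1 covers multiway cut gadgets and $0$-extension gadgets for every fixed finite metric. For Boolean submodular terms whose own aspect ratio is bounded, the corresponding bound is the spread theorem of Kenneth and Krauthgamer~\cite{KK24}. Here only the constraints inside the gadgets need bounded aspect ratio.

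\begin{remark}\label{rem:K}
The factor $K$ in Theorem~\ref{thm:main} is necessary up to logarithms. Let $K\geq10$. Choose $N=\lfloor K/10\rfloor$ distinct nonzero points $v^t\in\{0,1\}^{\lceil\log K\rceil}$. Let $f_t$ be $0$ at the origin, $K$ at $v^t$, and $1$ elsewhere. Each $f_t$ has only one zero, so it is $\omega$-stable for every $\omega$.

Since $K\le F(v^t)\le1.1K$, every weight in a $(1\pm\frac12)$-sparsifier is at most $1.65$. Omitting $f_t$ would then give value at most $1.65N<K/2$ at $v^t$. So all $N$ terms are needed. For $n\geq\lceil\log K\rceil$, disjoint copies give a lower bound of $\Omega(Kn/\log K)$.
\end{remark}

\end{document}
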